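# Oversmoothing Beyond the Linear Case: The Exact Rate in Random ReLU Graph Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Graph Convolutional Networks (GCNs) are said to oversmooth: the features of different nodes become indistinguishable. The classical proofs require small weights, and they do not separate this effect from the features simply tending to zero. For scale-free measures such as the Rayleigh quotient, the existing theory covers linear networks, nonnegative weights and infinite width. We settle the question for randomly initialized ReLU networks of finite width. On every graph and for every weight variance, the Rayleigh quotient at depth $\ell$ is at most $\lambda^{2\ell}$ times a polynomial factor that does not depend on $\ell$, where $\lambda$ is the second largest absolute eigenvalue of the aggregation matrix. The bound holds with high probability up to depth exponential in the width, and the rate $\lambda^2$ is exact. We also show that the features collapse to rank one at a speed that requires no spectral gap, and that beyond an explicit depth the network coincides with a linear GCN. For leaky ReLU we obtain the same rate almost surely, at every width and for non-Gaussian weights.

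## 1. Introduction

Graph neural networks tend to perform worse when they are made deep. A standard explanation is *oversmoothing* (Li et al., 2018): each layer averages over neighbors, and repeated averaging erases the differences between nodes. A GCN (Kipf & Welling, 2017) updates its feature matrix by

$$H^\ell=\phi\big(\hat A H^{\ell-1}(W^\ell)^T\big),\tag{1}$$

where $\hat A$ is the normalized adjacency matrix. Without the weights and the activation $\phi$, differences between nodes would decay as $\lambda^\ell$, where $\lambda$ is the second largest absolute eigenvalue of $\hat A$.

Oono & Suzuki (2020) proved that, for ReLU, the distance from $H^\ell$ to the subspace of smooth signals is $O((s\lambda)^\ell)$, where $s$ bounds the spectral norms of the weights. Cai & Wang (2020) gave a similar bound for the Dirichlet energy. However, $s\approx2\sqrt2$ under He initialization, so these bounds give no decay once $\lambda\ge0.36$. Moreover, rescaling the weights makes both quantities vanish or explode while changing $H^\ell$ only by a scalar factor. Cai & Wang therefore left as an open question the behavior of the Rayleigh quotient

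$$\mathcal R(H)=\frac{\operatorname{tr}\big(H^T(I-\hat A)H\big)}{\|H\|_F^2}.\tag{2}$$

No answer can hold for all weights (Appendix B.1), so it is natural to ask about random ones. To our knowledge, the results so far avoid at least one of two difficulties.

**Nonlinearity.** If $\phi$ is the identity, the aggregation commutes with the weights. Roth & Liebig (2023) used this to relate oversmoothing to rank collapse; see also Roth (2026). The result closest to ours is due to Chen et al. (2025). They used the multiplicative ergodic theorem to show that a normalized similarity measure decays exactly at the rate $\lambda^2$ for random weights, and their proof assumes a linear activation. Zhang et al. (2025) proved rank collapse for nonlinear networks by Perron–Frobenius methods, which require nonnegative weights.

**Finite width.** At infinite width, the covariance of the features evolves deterministically. Wang et al. (2025) studied a normalized energy of ReLU GCNs in this limit. Epping et al. (2024) found that, for a sigmoidal activation, large weights lead to a phase that does not oversmooth at all. But oversmoothing takes about $1/(1-\lambda)$ layers, which on a poorly connected graph can far exceed the width $M$. At such depths, corrections of order $1/M$ per layer are larger than the spectral gap and could in principle overcome it.

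Seleznova & Kutyniok (2022) handled corrections of this kind for the neural tangent kernel of fully-connected networks with depth comparable to width. They wrote the norms of activations and derivatives as telescoping products of layerwise ratios, and they kept the dependence between the two chains to order $1/M$. We apply this idea to the mean feature of a GCN and to the deviations of the nodes from a common direction.

### 1.1 Contributions

Section 3 concerns the **rate of oversmoothing** of ReLU GCNs with Gaussian weights.

- We prove **scale-free oversmoothing at the rate of linear diffusion** for every graph and every weight variance. We do not require the spectral gap to be larger than $1/M$.
- We prove **rank collapse without a spectral gap**. The features approach a common line as $e^{-\ell/(10M)}$, even on a disconnected graph.

Section 4 concerns the **linear phase** of deep GCNs.

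- We show that beyond an explicit depth **all nodes share one activation pattern**, so that the remaining layers form a linear GCN. This gives a lower bound with the same rate $\lambda^2$.
- For leaky ReLU we find the **almost sure rate at every width**, for a class of weight distributions that includes uniform initialization. This carries the rate found by Chen et al. (2025) for networks without residual connections over to a nonlinear activation.

## 2. Preliminaries

Let $P$ be a row-stochastic matrix on $N\ge2$ nodes, reversible with respect to a probability vector $\pi$ with $\pi_*:=\min_u\pi_u>0$. Let $\lambda$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$. We assume $\lambda>0$, since otherwise one layer makes all nodes equal.

For features $X=(x_u)$ we write $(PX)_u:=\sum_vP_{uv}x_v$. A GCN of width $M$ with input $x_u^0\in\mathbb R^{n_0}$ is given by

$$x_u^\ell:=\phi\big(W^\ell(PX^{\ell-1})_u\big)\in\mathbb R^M,\qquad\phi(t):=\max(t,\kappa t).\tag{3}$$

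Here $\kappa=0$ is ReLU and $0<\kappa<1$ is leaky ReLU. This includes (1). Indeed, if $\hat A=D^{-1/2}AD^{-1/2}$ with degree matrix $D$, then $X=D^{-1/2}H$ satisfies (3) with $P=D^{-1}A$ and $\pi_u\propto D_{uu}$. For an unweighted graph, $\pi_*\ge N^{-2}$.

### 2.1 Measures of oversmoothing

Put $\bar x:=\sum_u\pi_ux_u$ and $\|X\|^2:=\sum_u\pi_u\|x_u\|^2$. For $\bar x\ne0$ we measure oversmoothing by

$$\mu(X):=\frac{\sum_u\pi_u\|x_u-\bar x\|^2}{\|\bar x\|^2}=\frac{\|X\|^2}{\|\bar x\|^2}-1.\tag{4}$$

By the spectral theorem,

$$(1-\lambda)\frac{\mu(X)}{1+\mu(X)}\le\mathcal R(H)\le2\mu(X),$$

so our bounds transfer to the Rayleigh quotient. For features with nonnegative entries, we measure the distance to rank one by

$$B(X):=\min_{e\ge0,\ \|e\|=1}\ \sum_u\pi_u\operatorname{dist}(x_u,\mathbb Re).\tag{5}$$

We also write $\operatorname{sr}(X)$ for the stable rank of the matrix with rows $\sqrt{\pi_u}\,x_u$, that is, its squared Frobenius norm divided by its squared spectral norm. It equals the stable rank of $H$.

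### 2.2 Initialization

Except in Section 4.2, $\phi$ is ReLU and all weights are independent, with $W^\ell_{ij}\sim\mathcal N(0,\sigma_w^2/\text{fan-in})$. For fully-connected networks, $\sigma_w^2$ selects the ordered phase, the chaotic phase or the edge of chaos. In (3) it only multiplies $X^\ell$ by a scalar, so our results hold in all three phases.

Throughout, $C$ and $M_0$ denote absolute constants, and the value of $C$ may change between occurrences.

## 3. Rate of oversmoothing

### 3.1 Networks of finite width

Our main result removes the factor $s^\ell$ from the classical bound and applies to the normalized measure.

**Theorem 3.1 (Oversmoothing at the linear rate).** *Consider the ReLU GCN (3) with Gaussian weights, width $M\ge M_0$ and a nonzero input with nonnegative entries. Let $L\in\mathbb N$ and $0<\delta<1/2$. With probability at least $1-\delta-Le^{-M/48}$, for all $\ell\le L$ we have $\bar x^\ell\neq0$ and*

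$$\mu(X^\ell)\le\min\left\{\frac C\delta\,e^{24\ell/M},\ \Big(\frac M{\delta\pi_*}\Big)^{C}\right\}\lambda^{2\ell}\,\mu(X^0).\tag{6}$$

The first term in the minimum is bounded when depth is comparable to width. It does not imply any oversmoothing when $1-\lambda\ll1/M$. The second term shows that the finite-width corrections stop accumulating, however small the spectral gap is.

**Remark 1.** Inputs of arbitrary sign are covered by starting from $X^1$, which is nonnegative. If $PX^0\ne0$, then $X^1\ne0$ with probability at least $1-2^{-M}$, and in that case $\mu(X^1)\le1/\pi_*$.

**Remark 2.** Some restriction on $L$ is necessary. A ReLU network of finite width eventually has a layer with only negative weights, after which its features are zero.

### 3.2 Rank collapse

The corrections stop accumulating because the node features align, and this happens on every graph.

**Theorem 3.2 (Rank collapse without a spectral gap).** *In the setting of Theorem 3.1, with $\lambda=1$ allowed, the following holds with probability at least $1-\delta-Le^{-M/48}$. For all $\ell\le L$,*

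$$\frac{B(X^\ell)}{\|\bar x^\ell\|}\le\Big(\frac2\delta\Big)^6e^{-\ell/(10M)}\,\frac{B(X^0)}{\|\bar x^0\|},\tag{7}$$

*and consequently*

$$\operatorname{sr}(X^\ell)\le1+\frac4{\pi_*}\Big(\frac2\delta\Big)^{12}e^{-\ell/(5M)}\mu(X^0).$$

The constants in (7) depend neither on the graph nor on its size. On a slowly mixing graph there are thus two stages. The features first become nearly parallel, within a depth proportional to $M$ up to a logarithm. Their lengths then equalize at the pace of the random walk.

### 3.3 Proof ideas

Scale the weights so that $\mathbb E\|\phi(Wx)\|^2=\|x\|^2$. Aggregation preserves $\bar x$ and ReLU is convex, so

$$\|\bar x^\ell\|^2\ge\|\bar x^0\|^2\prod_{j=1}^\ell\mathcal N_j .\tag{8}$$

The $\mathcal N_j$ are i.i.d. and distributed as the forward ratios of Seleznova & Kutyniok (2022), with mean $1$ and variance $5/M$. Thus $\|\bar x^\ell\|$ typically shrinks by at most about $5/(4M)$ per layer on the logarithmic scale.

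We need the distance from a node to a common line to shrink faster than this. For nearly parallel features, one layer has the following effect, to first order in $1/M$.

| Quantity | Logarithmic change per layer |
|---|---|
| Typical norm | $-10/(8M)$ |
| Root mean square of the distance | $-8/(8M)$ |
| Mean distance, if its ReLU gates were independent of the forward pass | $-9/(8M)$ |
| Mean distance | $-13/(8M)$ |

So the usual energy estimate is too weak, and so is a calculation that treats the gates as independent. The first moment with the true gates is strong enough. It is also convex, so aggregation cannot increase it. This is why we use (5). For features that are far from parallel, ReLU itself contracts the angle.

Next we show that the expected growth of $\mu$ in a random layer is controlled by the component of the features orthogonal to $\bar x$. Together with (7), this proves (6) when the spectral gap is small. For larger gaps we wait until $\mu$ is polynomially small and then couple the network exactly to a linear one.

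## 4. The linear phase of deep GCNs

### 4.1 Shared activation patterns

Let $\psi$ be a mean-zero eigenfunction of $P$ with eigenvalue $\lambda$ or $-\lambda$ and $\sum_u\pi_u\psi_u^2=1$. The corresponding slow component of the features is

$$y^\ell:=\sum_u\pi_u\psi_ux_u^\ell .$$

**Theorem 4.1 (Linear phase and lower bound).** *Consider the setting of Theorem 3.1 with $\lambda<1$ and*

$$L\ge\ell_0:=\left\lceil\frac{C_1}{1-\lambda}\log\frac M{\delta\pi_*(1-\lambda)}\right\rceil,$$

*where $C_1$ is a sufficiently large absolute constant. With probability at least $1-\delta-2Le^{-M/200}$:*

1. *In every layer after $\ell_0$, all nodes have the same activation pattern. Moreover, $x_u^{\ell_0+t}=J^t(P^tX^{\ell_0})_u$ for all $t\geq 0$, with matrices $J^t$ that do not depend on $u$.*
2. *For all $\ell\le L$,*
$$\mu(X^\ell)\ge e^{-C\ell_0}\,\frac{\|y^0\|^2}{\|X^0\|^2}\,\lambda^{2\ell}.$$

The prefactors in (6) and in the second statement are bounded independently of $\ell$. In this sense $\lambda^2$ is the exact rate for every input with $y^0\ne0$. The first statement says that, on the given input, the deep layers act as the simplified graph convolution of Wu et al. (2019).

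### 4.2 Arbitrary width and non-Gaussian weights

Leaky ReLU networks do not die, so we can let the depth tend to infinity at fixed width. We call a weight distribution *admissible* if it is symmetric, has a bounded density and a finite first moment, and its support contains a neighborhood of zero. Centered Gaussian and uniform distributions are admissible.

**Theorem 4.2 (Almost sure rate).** *Consider (3) with $0<\kappa<1$, $\lambda<1$, any width $M\ge1$ and i.i.d. admissible weights.*

1. *For every input with $PX^0\ne0$, almost surely all nodes have the same activation pattern in all but finitely many layers, and $\limsup_{\ell\to\infty}\mu(X^\ell)^{1/\ell}\le\lambda^2$.*
2. *For Lebesgue-almost every input, almost surely*
$$\lim_{\ell\to\infty}\mu(X^\ell)^{1/\ell}=\lim_{\ell\to\infty}\mathcal R(H^\ell)^{1/\ell}=\lambda^2 .$$

## 5. Conclusions and future work

Randomly initialized ReLU GCNs oversmooth in the scale-free sense, and the exponential rate is a property of the graph alone. The weight variance, the nonlinearity and the finite width do not change it. In particular, the non-oversmoothing phase of Epping et al. (2024) has no counterpart for ReLU without biases.

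We have not optimized the constants, and our upper and lower prefactors are far apart. We do not know whether the dependence on $\pi_*$ in (6) is necessary. Our results concern initialization and do not cover biases, normalization layers or residual connections. A nonlinear version of the results of Chen et al. (2025) on residual networks would be a natural next step.

## A. Proofs

We write $\mathcal F_\ell:=\sigma(W^1,\dots,W^\ell)$. We repeatedly use Ville's inequality: a nonnegative supermartingale with deterministic $U_0$ satisfies $\mathbb P(\sup_\ell U_\ell>U_0/\delta)\le\delta$. Gaussian weights are scaled to have variance $2/M$, which does not affect any of the theorems.

### A.1 Layerwise ratios

In this subsection $\phi$ is ReLU, $M\ge M_0$, and $W$ is Gaussian with $M$ rows. Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^M$ and put $\mathcal N:=\frac2M\|\phi(g)\|^2$. The first two moments below appear in Lemma A.1 of Seleznova & Kutyniok (2022).

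**Lemma A.1 (Forward ratio).** *We have $\mathbb E\mathcal N=1$, $\operatorname{Var}\mathcal N=5/M$, $\mathbb P(\mathcal N<1/2)\le e^{-M/48}$ and*

$$\mathbb E\big[\mathcal N^{-1/10}\mathbb 1_{\{\mathcal N\ge1/2\}}\big]\le e^{0.28/M}.$$

*Proof.* $\mathcal N$ is the average of the i.i.d. variables $Z_i=2\phi(g_i)^2\ge0$, which have $\mathbb EZ_i=1$ and $\mathbb EZ_i^2=6$. For $r\geq0$ we have $\mathbb Ee^{-rZ_i}\le1-r+3r^2\le e^{-r+3r^2}$. Chernoff's bound with $r=1/12$ gives the tail estimate.

Put $t=\mathcal N-1$ and $s=1/10$. By Taylor's theorem,

$$\mathcal N^{-s}\mathbb 1_{\{\mathcal N\ge1/2\}}\le1-st+\tfrac12s(s+1)t^2+C|t|^3,$$

where for $t<-1/2$ the inequality holds because the right side is positive. Since $\mathbb E|t|^3=O(M^{-3/2})$, the expectation is at most $1+0.275/M+O(M^{-3/2})$. ∎

**Lemma A.2 (Transverse ratio).** *If $\|m\|=1$ and $\langle x,m\rangle\ge0$, then*

$$\mathbb E\operatorname{dist}\big(\phi(Wx),\mathbb R\phi(Wm)\big)\le\Big(1-\frac3{2M}\Big)\operatorname{dist}(x,\mathbb Rm).$$

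*Proof.* Both sides vanish if $x$ is a nonnegative multiple of $m$. Otherwise, by homogeneity, we may assume $x=am+e$ with $a\ge0$ and a unit vector $e\perp m$. We can then write $Wm=\sqrt{2/M}\,g$ and $We=\sqrt{2/M}\,h$. Define

$$d_i:=\phi(ag_i+h_i)-a\phi(g_i),\qquad\zeta:=\frac{\langle d,\phi(g)\rangle}{\|\phi(g)\|},$$

with the convention $0/0=0$. Note that $|d_i|\le|h_i|$. The squared distance after the layer is

$$Y=Y_0-\frac2M\zeta^2,\qquad Y_0:=\frac2M\|d\|^2,$$

and we must show that $\mathbb E\sqrt Y\le1-3/(2M)$.

Let $\theta=\operatorname{arccot}a\in(0,\pi/2]$ and $\omega:=1-a\theta>0$. The arc-cosine formula (Cho & Saul, 2009) gives

$$c:=2\,\mathbb E[\phi(ag_1+h_1)\phi(g_1)]=\frac{1+(\pi-\theta)a}\pi=a+\frac\omega\pi .$$

It follows that $\mathbb EY_0=1+2a^2-2ac=1-2a\omega/\pi$. Comparing with the point $c\,\phi(g)$ of the line, we also get

$$\mathbb EY\le2\,\mathbb E\big(\phi(ag_1+h_1)-c\,\phi(g_1)\big)^2=1-\frac{2a\omega}\pi-\frac{\omega^2}{\pi^2}.$$

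The function $\omega$ is continuous and positive on $[0,\infty)$, and $\omega\sim1/(3a^2)$ as $a\to\infty$. Hence $\mathbb EY\le1-c_0/(1+a)$ for an absolute constant $c_0>0$.

**Case 1: $1+a\le c_0M/3$.** Here $\mathbb E\sqrt Y\le\sqrt{1-3/M}\le1-3/(2M)$.

**Case 2: $1+a>c_0M/3$.** All estimates below are uniform in such $a$ as $M\to\infty$. Write $d_i=\mathbb 1_{\{g_i>0\}}h_i+r_i$. Then $|r_i|\le|h_i|\mathbb 1_{\{a|g_i|\le|h_i|\}}$, and

$$\zeta=\zeta_0+\zeta_1,\qquad\zeta_0=\frac{\langle h,\phi(g)\rangle}{\|\phi(g)\|},\qquad\zeta_1=\frac{\langle r,\phi(g)\rangle}{\|\phi(g)\|}.$$

The gates $\mathbb 1_{\{g_i>0\}}$ have disappeared from $\zeta_0$ because they are the gates of $\phi(g)$ itself. Given $g$ with $\phi(g)\neq0$, the variable $\zeta_0$ is standard normal.

Since $|r_i|\phi(g_i)\le h_i^2/a$, we have $|\zeta_1|\le2\|h\|^2/(a\sqrt M)$ on $\{\mathcal N\ge1/2\}$. On the complement, which has probability at most $e^{-M/48}$ and is independent of $h$, we have $|\zeta_1|\le\|h\|$. Thus $\zeta_1=O(M^{-1/2})$ in every $L^p$. Therefore $\mathbb E\zeta^2=1+o(1)$ and $\mathbb E\zeta^6=O(1)$.

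The variable $Y_0$ is the average of the i.i.d. terms $2d_i^2\le2h_i^2$, and $1-O(1/M)\le\mathbb EY_0\le1$. By dominated convergence, $\operatorname{Var}(2d_1^2)\to\operatorname{Var}(2h_1^2\mathbb 1_{\{g_1>0\}})=5$ as $a\to\infty$. Since $Y-Y_0=O(1/M)$ in $L^3$, we obtain

$$\mathbb E(Y-1)\le-\frac{2+o(1)}M,\qquad\mathbb E(Y-1)^2=\frac{5+o(1)}M,\qquad\mathbb E|Y-1|^3=O(M^{-3/2}).$$

Finally, $\sqrt{1+t}\le1+t/2-t^2/8+t^3/16$ for all $t\ge-1$, because the fourth derivative of the left side is negative. Hence

$$\mathbb E\sqrt Y\le1-\frac{13/8+o(1)}M,$$

which proves the claim for $M\ge M_0$. ∎

**Lemma A.3 (Ratio of two forward norms).** *If $\|m\|=1$, $\langle x,m\rangle\ge0$ and $G:=\{\|\phi(Wm)\|^2\ge1/2\}$, then*

$$\mathbb E\left[\frac{\|\phi(Wx)\|^2}{\|\phi(Wm)\|^2}\mathbb 1_G\right]\le\mathbb P(G)\|x\|^2+\frac{24}M\operatorname{dist}(x,\mathbb Rm)^2 .$$

*Proof.* As before, it suffices to treat $x=am+e$, and then $\|\phi(Wm)\|^2=\mathcal N$. For all real $z,w$,

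$$0\le\phi(z+w)^2-\phi(z)^2-2\phi(z)w\le w^2 .$$

Therefore $q(g_i):=\mathbb E_h\,\phi(ag_i+h_i)^2-a^2\phi(g_i)^2$ lies in $[0,1]$. Its mean is $(a^2+1)/2-a^2/2=1/2$. So $Q:=\frac2M\sum_iq(g_i)$ satisfies $0\le Q\le2$, $\mathbb EQ=1$ and $\operatorname{Var}Q\le1/M$.

The expectation in the lemma equals $a^2\mathbb P(G)+\mathbb E[\mathbb 1_GQ/\mathcal N]$. With $t=\mathcal N-1$ we have $1/\mathcal N=1-t+t^2/\mathcal N$. Since $1-t+2t^2>0$ for all $t$, this gives $\mathbb 1_G/\mathcal N\le1-t+2t^2$. Hence

$$\mathbb E[\mathbb 1_GQ/\mathcal N]\le1+|\operatorname{Cov}(Q,\mathcal N)|+4\operatorname{Var}\mathcal N\le1+\frac{\sqrt5+20}M\le\mathbb P(G)+\frac{24}M.\qquad∎$$

We now pass to the whole graph. For $\bar x\ne0$ define the transverse part of $\mu$ by

$$\tau(X):=\frac{\sum_u\pi_u\operatorname{dist}(x_u,\mathbb R\bar x)^2}{\|\bar x\|^2}.$$

**Lemma A.4 (Comparison of the measures).** *For nonzero $X$ with nonnegative entries,*

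$$\frac{B(X)^2}{\|\bar x\|^2}\le\tau(X)\le\mu(X)\le\frac1{\pi_*},\qquad\operatorname{sr}(X)-1\le\tau(X)\le\frac{4B(X)^2}{\pi_*\|\bar x\|^2}.$$

*Proof.* Nonnegativity gives $\|\bar x\|^2\ge\sum_u\pi_u^2\|x_u\|^2\ge\pi_*\|X\|^2$, so $\mu\le1/\pi_*$. Clearly $\tau\le\mu$. Taking $e=\bar x/\|\bar x\|$ in (5) and applying the Cauchy–Schwarz inequality gives $B^2\le\tau\|\bar x\|^2$.

For the same $e$, the squared spectral norm is at least $S:=\sum_u\pi_u\langle x_u,e\rangle^2\ge\|\bar x\|^2$, while $\|X\|^2=S+\tau\|\bar x\|^2$. This bounds the stable rank.

Now let $e$ attain the minimum in (5) and put $b_u=\operatorname{dist}(x_u,\mathbb Re)$. By convexity,

$$\operatorname{dist}(e,\mathbb R\bar x)=\operatorname{dist}(\bar x,\mathbb Re)/\|\bar x\|\le B/\|\bar x\|.$$

Hence $\operatorname{dist}(x_u,\mathbb R\bar x)\le b_u+B\|x_u\|/\|\bar x\|$. Each of the two terms has $L^2(\pi)$ norm at most $B/\sqrt{\pi_*}$. ∎

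**Lemma A.5 (One GCN layer).** *Let $X\ne0$ have nonnegative entries, let $x'_u=\phi(W(PX)_u)$ and put $\mathcal N=\|\phi(W\bar x)\|^2/\|\bar x\|^2$. Then:*

1. $\|\bar x'\|^2\ge\mathcal N\|\bar x\|^2$.
2. $\mathbb EB(X')\le e^{-3/(2M)}B(X)$.
3. $\mathbb E\big[\mu(X')\mathbb 1_{\{\mathcal N\ge1/2\}}\big]\le\lambda^2\big(\mu(X)+\frac{24}M\tau(X)\big)$.

*Proof.* Put $Z=PX$. Its entries are nonnegative and $\bar z=\bar x$. Convexity of the distance to a line and $\pi P=\pi$ give $B(Z)\le B(X)$. The field $x_u-\bar x$ and its projection orthogonal to $\bar x$ both have mean zero, so $\mu(Z)\le\lambda^2\mu(X)$ and $\tau(Z)\le\lambda^2\tau(X)$.

**Part 1.** By Jensen's inequality, $\bar x'\ge\phi(W\bar x)\ge0$ in every coordinate.

**Part 2.** Let $e$ attain the minimum in $B(Z)$. Then

$$B(X')\le\sum_u\pi_u\operatorname{dist}\big(\phi(Wz_u),\mathbb R\phi(We)\big).$$

This remains true when $\phi(We)=0$, since every line through the origin contains $0$. As $\langle z_u,e\rangle\ge0$, Lemma A.2 applies to each term.

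**Part 3.** By (4) and Part 1, on $\{\mathcal N\geq1/2\}$ we have

$$\mu(X')\le\sum_u\pi_u\frac{\|\phi(Wz_u)\|^2}{\|\phi(W\bar z)\|^2}-1.$$

By Lemma A.3, the expectation in question is at most $\mathbb P(\mathcal N\ge1/2)\,\mu(Z)+\frac{24}M\tau(Z)$. ∎

### A.2 Coupling with a linear network

In this subsection $0\le\kappa<1$, $M\ge1$, and the $W^t$ are $M\times M$ matrices with i.i.d. admissible entries. Matrix norms are spectral norms. Fix $m\ne0$ and define

$$J^0:=I,\qquad A^t:=W^tJ^{t-1},\qquad J^t:=\operatorname{diag}\big(\phi'(A^tm)\big)A^t,$$

with $\phi'(0):=\kappa$. These are the Jacobians at $m$ of the fully-connected network with weights $W^t$. The next lemma is the symmetrization argument of Hanin & Nica (2020).

**Lemma A.6 (Independent gates).** *Let $V^t$ be independent copies of $W^1$. Let $E^t$ be diagonal matrices with i.i.d. diagonal entries uniform on $\{\kappa,1\}$, independent of the $V^t$. Put $\hat J^0:=I$ and $\hat J^t:=E^tV^t\hat J^{t-1}$. There is a coupling and there are diagonal sign matrices $S^t$ such that, almost surely, $A^t=S^tV^t\hat J^{t-1}$ and $J^t=S^t\hat J^t$ for all $t\geq1$.*

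*Proof.* Put $S^0=I$. Almost surely, either $\hat J^{t-1}=0$ or all coordinates of $V^t\hat J^{t-1}m$ are nonzero. In the first case put $S^t=I$. In the second case choose $S^t$ so that $(S^tV^t\hat J^{t-1}m)_i>0$ exactly when $E^t_{ii}=1$. This $S^t$ is uniformly distributed given $V^t$ and the earlier layers.

By symmetry of the weights, the matrices $W^t:=S^tV^tS^{t-1}$ are i.i.d. with the required law. Both identities follow by induction. ∎

For a unit vector $v$, define the cone $\mathcal C(v,\varepsilon):=\{\xi\ne0:|\langle\xi,v\rangle|\le\varepsilon\|\xi\|\}$.

**Lemma A.7 (Small-ball estimates).** *There is a constant $C_0$, depending only on the weight distribution up to scale, with the following property. Put $p(\varepsilon):=C_0M^2\sqrt\varepsilon$. For every unit vector $v$ and every $\varepsilon>0$:*

1. *Each row of each $A^t$ lies in $\mathcal C(v,\varepsilon)$ with probability at most $p(\varepsilon)$.*
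2. *For each $t\ge1$, the event $\{J^t\ne0,\ \|J^tv\|\le\varepsilon\|J^t\|\}$ has probability at most $p(\varepsilon)$.*
3. *For Gaussian weights, the union of the events in Part 2 over all $t\geq1$ has probability at most $2p(\varepsilon)$.*

*Proof.* We use the coupling of Lemma A.6. Scale the weights so that $\mathbb E|V^1_{11}|=1$, and let $\rho$ bound their density. For a unit vector $\eta$, some coefficient of $\eta^TV^1v=\sum_{ij}\eta_iv_jV^1_{ij}$ has absolute value at least $1/M$. Also $\mathbb E\|V^1\|\le M^2$. Hence

$$\mathbb P\big(|\eta^TV^1v|\le\varepsilon\|V^1\|\big)\le\mathbb P\big(|\eta^TV^1v|\le\sqrt\varepsilon\big)+\mathbb P\big(\|V^1\|>1/\sqrt\varepsilon\big)\le(2\rho M+M^2)\sqrt\varepsilon.\tag{9}$$

We take $C_0=2\rho+1$.

**Part 1.** Up to sign, the row has the form $\eta^TV^1$ with $\eta$ independent of $V^1$. If $\eta=0$, the row is not in the cone. Otherwise we normalize $\eta$ and apply (9).

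**Part 2.** Write $\hat J^t=TV^1$ with $T$ independent of $V^1$, and let $\eta$ be a top right singular vector of $T$. Then $\|\hat J^tv\|\ge\|T\|\,|\eta^TV^1v|$ and $\|\hat J^t\|\le\|T\|\|V^1\|$. Apply (9).

**Part 3.** We use a martingale of the type introduced by Furstenberg (1963). Let $w$ be an independent standard Gaussian vector and put

$$Z_t:=\mathbb P_w\big((\hat J^t)^Tw\in\mathcal C(v,\varepsilon)\big).$$

Given $E^{t+1}$ and $w$, the vector $(V^{t+1})^TE^{t+1}w$ is zero or an isotropic Gaussian. So $Z_t$ is a nonnegative supermartingale. By Part 1 with $t=1$, we have $Z_0\le p(\varepsilon)$.

Suppose that the event of Part 2 occurs at time $t$. Let $\eta$ be a top left singular vector of $\hat J^t$ and write $\hat J^tv=\|\hat J^tv\|\eta'$ with $\|\eta'\|=1$. Then $\xi=(\hat J^t)^Tw$ satisfies

$$\|\xi\|\ge\|\hat J^t\|\,|\langle w,\eta\rangle|,\qquad|\langle\xi,v\rangle|\le\varepsilon\|\hat J^t\|\,|\langle w,\eta'\rangle|.$$

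The two inner products with $w$ are exchangeable, so $Z_t\ge1/2$. Ville's inequality completes the proof. ∎

**Lemma A.8 (Exact linearization).** *Let $\lambda<1$. Start (3) from features $X$ in $\mathbb R^M$ with $\bar x\ne0$, and define $J^t$ with $m=\bar x$. With probability at least*

$$1-\frac{2C_0M^3}{1-\lambda}\Big(\frac{\mu(X)}{\pi_*}\Big)^{1/4},\tag{10}$$

*all nodes have the same activation pattern in every layer, and $x_u^t=J^t(P^tX)_u$ for all $t$. On this event, with $y=\sum_u\pi_u\psi_ux_u$ and whenever $J^t\bar x\ne0$,*

$$\lambda^{2t}\frac{\|J^ty\|^2}{\|J^t\|^2\|\bar x\|^2}\le\mu(X^t)\le\lambda^{2t}\mu(X)\frac{\|J^t\|^2\|\bar x\|^2}{\|J^t\bar x\|^2}.\tag{11}$$

*Proof.* The case $\mu(X)=0$ is trivial. Put $\varepsilon_t=\lambda^t\sqrt{\mu(X)/\pi_*}$, so that $\|(P^tX)_u-\bar x\|\le\varepsilon_t\|\bar x\|$ for all $u$. Consider the event that, for every $t\geq1$, no row of $A^t$ lies in $\mathcal C(\bar x/\|\bar x\|,\varepsilon_t)$. By Part 1 of Lemma A.7 and $1-\sqrt\lambda\ge(1-\lambda)/2$, its probability is at least (10).

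On this event, $A^t(P^tX)_u$ has the same signs as $A^t\bar x$ for all $u$ and $t$. If $x_u^{t-1}=J^{t-1}(P^{t-1}X)_u$ for all $u$, then $A^t(P^tX)_u$ is the pre-activation of node $u$ in layer $t$. Thus $x_u^t=J^t(P^tX)_u$ by induction.

In particular, $\bar x^t=J^t\bar x$ and $y^t=(\pm\lambda)^tJ^ty$. The upper bound in (11) follows from the definition of $\lambda$. The lower bound follows from $\mu(X^t)\ge\|y^t\|^2/\|\bar x^t\|^2$, which is the Cauchy–Schwarz inequality. ∎

### A.3 Rank collapse and the rate of oversmoothing

Let $\mathcal N_\ell:=\|\phi(W^\ell\bar x^{\ell-1})\|^2/\|\bar x^{\ell-1}\|^2$, where $\bar x^{\ell-1}$ is replaced by a fixed unit vector if it vanishes. Given $\mathcal F_{\ell-1}$, this variable has the law of $\mathcal N$. Put

$$G_\ell:=\{\mathcal N_j\ge1/2\text{ for all }1\le j\le\ell\},\qquad\mu_\ell:=\mu(X^\ell),\qquad\tau_\ell:=\tau(X^\ell).$$

By Lemma A.1, $\mathbb P(G_L^c)\le Le^{-M/48}$. Part 1 of Lemma A.5 gives (8), so $\bar x^\ell\ne0$ on $G_\ell$.

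**Proof of Theorem 3.2.** By Lemmas A.1 and A.5, the processes

$$e^{3\ell/(2M)}B(X^\ell)\qquad\text{and}\qquad\mathbb 1_{G_\ell}\,e^{-0.28\ell/M}\prod_{j\le\ell}\mathcal N_j^{-1/10}$$

are nonnegative supermartingales. We apply Ville's inequality to each with $\delta/2$ and use (8). Outside an event of probability $\delta$, for every $\ell$ such that $G_\ell$ holds,

$$B(X^\ell)\le\frac2\delta\,e^{-1.5\ell/M}B(X^0),\qquad\|\bar x^\ell\|\ge\Big(\frac\delta2\Big)^5e^{-1.4\ell/M}\|\bar x^0\|.$$

Dividing gives (7). Lemma A.4 then gives

$$\operatorname{sr}(X^\ell)-1\le\tau_\ell\le K\mu_0e^{-\ell/(5M)},\qquad K:=\frac4{\pi_*}\Big(\frac2\delta\Big)^{12}.\tag{12}$$

∎

**Proof of Theorem 3.1.** Besides $G_L^c$, we discard five events of probability at most $\delta$ each. Replacing $\delta$ by $\delta/5$ only changes $C$. Write $R:=M/(\delta\pi_*)$. By Part 3 of Lemma A.5,

$$\mathbb E[\mu_\ell\mathbb 1_{G_\ell}\mid\mathcal F_{\ell-1}]\le\lambda^2\Big(\mu_{\ell-1}+\frac{24}M\tau_{\ell-1}\Big)\mathbb 1_{G_{\ell-1}}.\tag{13}$$

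**Step 1: Depth comparable to width.** Since $\tau\le\mu$, the process $\lambda^{-2\ell}e^{-24\ell/M}\mu_\ell\mathbb 1_{G_\ell}$ is a supermartingale. Outside an event of probability $\delta$, whenever $G_\ell$ holds,

$$\mu_\ell\le\delta^{-1}e^{24\ell/M}\lambda^{2\ell}\mu_0 .\tag{14}$$

This is the first bound in (6).

**Step 2: Small spectral gap.** Put $\lambda_1:=\max(\lambda,e^{-1/(20M)})$, so that (13) also holds with $\lambda_1$. Let $\Omega_\ell\in\mathcal F_\ell$ be the event that $G_\ell$ holds and that (12) holds at all times up to $\ell$. Let $\Omega_{-1}$ be the whole space. Define

$$U_\ell:=\lambda_1^{-2\ell}\mu_\ell\,\mathbb 1_{G_\ell\cap\Omega_{\ell-1}}+\frac{24K\mu_0}M\sum_{j\ge\ell}e^{-j/(10M)}.$$

On $\Omega_{\ell-1}$ we have $\lambda_1^{-2(\ell-1)}\tau_{\ell-1}\le K\mu_0e^{-(\ell-1)/(10M)}$. Moreover, $\Omega_{\ell-1}\subset G_{\ell-1}\cap\Omega_{\ell-2}$. Hence (13) shows that $U_\ell$ is a supermartingale, and $U_0\le CK\mu_0$.

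We combine Ville's inequality with the proof of Theorem 3.2. Outside an event of probability $2\delta$, whenever $G_\ell$ holds,

$$\mu_\ell\le CK\delta^{-1}\lambda_1^{2\ell}\mu_0\le R^C\lambda_1^{2\ell}\mu_0 .\tag{15}$$

If $\lambda=\lambda_1$, this is the second bound in (6).

**Step 3: Large spectral gap.** Suppose that $\lambda<e^{-1/(20M)}$, so that $1-\lambda\ge1/(40M)$. Let $\ell_*=\lceil C_2M\log R\rceil$ with an absolute constant $C_2$. Since $\mu_0\le1/\pi_*$, we can choose $C_2$ so that (15) at time $\ell_*$ implies

$$\frac{2C_0M^3}{1-\lambda}\Big(\frac{\mu_{\ell_*}}{\pi_*}\Big)^{1/4}\le\delta .\tag{16}$$

For $\ell\le\ell_*$, the bound (14) gives $\mu_\ell\le R^C\lambda^{2\ell}\mu_0$, so we may assume $L>\ell_*$.

Condition on $\mathcal F_{\ell_*}$, on the event that $G_{\ell_*}$ and (16) hold. Apply Lemma A.8 to $X^{\ell_*}$. Also apply Part 3 of Lemma A.7 with $v=\bar x^{\ell_*}/\|\bar x^{\ell_*}\|$ and $\varepsilon=(\delta/(2C_0M^2))^2$. Each fails with probability at most $\delta$.

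If neither fails, then on $G_L$ we have $J^t\bar x^{\ell_*}=\bar x^{\ell_*+t}\ne0$ for $\ell_*+t\le L$. So (11) gives

$$\mu_{\ell_*+t}\le\varepsilon^{-2}\lambda^{2t}\mu_{\ell_*}\le R^C\lambda^{2(\ell_*+t)}\mu_0.\qquad∎$$

### A.4 The linear phase

**Proof of Theorem 4.1.** As above, it suffices to discard a bounded number of events of probability at most $\delta$, together with events of total probability at most $2Le^{-M/200}$.

**Part 1.** On the event of Theorem 3.1, $\mu_{\ell_0}\le R^Ce^{-2(1-\lambda)\ell_0}/\pi_*$. For large $C_1$ this implies (16) with $\ell_0$ in place of $\ell_*$. The claim follows from Lemma A.8, applied conditionally on $\mathcal F_{\ell_0}$.

**Part 2.** We may assume $y^0\ne0$. Condition on $\mathcal F_{\ell-1}$ and put

$$F(w):=\sum_u\pi_u\psi_u\,\phi\big(\langle w,(PX^{\ell-1})_u\rangle\big).$$

The coordinates of $y^\ell$ are i.i.d. copies of $\sqrt{2/M}\,F(w)$ with $w$ standard Gaussian. From $\phi(z)-\phi(-z)=z$ and reversibility,

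$$F(w)-F(-w)=\pm\lambda\langle w,y^{\ell-1}\rangle.$$

By the symmetry of $w$,

$$\mathbb P\big(|F(w)|\ge\tfrac12\lambda\|y^{\ell-1}\|\big)\ge\tfrac12\mathbb P(|g_1|\ge1)>0.15 .$$

By Hoeffding's inequality, at least $M/10$ coordinates satisfy this bound, except with probability $e^{-M/200}$. In that case $\|y^\ell\|^2\ge\lambda^2\|y^{\ell-1}\|^2/20$.

The process $\|X^\ell\|^2$ is a supermartingale. So, outside an event of probability $\delta$, we have $\|\bar x^\ell\|^2\le\|X^0\|^2/\delta$ for all $\ell$. Thus for $\ell\le\ell_0$,

$$\mu_\ell\ge\frac{\|y^\ell\|^2}{\|\bar x^\ell\|^2}\ge\delta\,20^{-\ell_0}\lambda^{2\ell}\frac{\|y^0\|^2}{\|X^0\|^2}.$$

For the later layers, apply Part 3 of Lemma A.7 conditionally on $\mathcal F_{\ell_0}$, with $v=y^{\ell_0}/\|y^{\ell_0}\|$ and $\varepsilon=(\delta/(2C_0M^2))^2$. By (11), for $\ell_0+t\le L$,

$$\mu_{\ell_0+t}\ge\varepsilon^2\lambda^{2t}\|y^{\ell_0}\|^2/\|\bar x^{\ell_0}\|^2 .$$

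Since $\ell_0\ge\log(M/\delta)$, we have $\delta\varepsilon^220^{-\ell_0}\ge e^{-C\ell_0}$. ∎

**Proof of Theorem 4.2.** We combine local stability with an accessibility argument, as is common for synchronization by noise (Flandoli et al., 2017).

**Step 1: Nondegeneracy.** For any positive diagonal $N\times N$ matrix $\Delta$, the map $P\Delta$ is injective on $\operatorname{range}P$. Indeed, $P$ is self-adjoint in $L^2(\pi)$. If $f\in\operatorname{range}P$ and $P\Delta f=0$, then $\langle f,\Delta f\rangle_\pi=0$, so $f=0$.

Suppose that $PX^{\ell-1}\ne0$. The pre-activation of the first neuron in layer $\ell$, viewed as a function $f$ on the nodes, is almost surely a nonzero element of $\operatorname{range}P$. Since $\phi(f)=\Delta f$ for a positive diagonal $\Delta$, we get $PX^\ell\ne0$. By induction, this holds for all $\ell$ almost surely.

**Step 2: Accessibility.** Choose $\varepsilon_0>0$ so that (10) is at least $1/2$ on the open set

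$$\mathcal O:=\{X:\bar x\ne0,\ \mu(X)<\varepsilon_0\}.$$

Let $Z=PX\ne0$, and let $f\neq0$ be one coordinate of $Z$, viewed as a function on the nodes. Choose a sign $s$ with $\pi(sf)\ge0$, where $\pi(\cdot)$ denotes the mean. Weight matrices with a single nonzero entry produce features whose only nonzero coordinate is

$$f_1=\phi(sf),\qquad f_{t+1}=\phi(Pf_t).$$

We have $\phi(z)\ge z$, with strict inequality for $z<0$. Therefore $\pi(f_1)>0$ and $f_t\ge P^{t-1}f_1$. Since $\lambda<1$, the function $f_t$ is eventually positive at every node. From then on $f_{t+1}=Pf_t$, which converges to a positive constant. So these weights lead into $\mathcal O$ after finitely many layers.

By homogeneity, the weights can be rescaled to lie in the support of their distribution. By continuity, all nearby weights lead into $\mathcal O$ from all nearby $Z$. The set of fields $Z$ with $\|Z\|=1$ and coordinates in $\operatorname{range}P$ is compact. Hence there is $p_0>0$ such that the network reaches $\mathcal O$ with probability at least $p_0$ from every $X$ with $PX\ne0$.

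**Step 3: Upper bound.** Let $\mathcal S$ be the event that, for some $\ell\geq1$, we have $\bar x^\ell\neq0$ and the conclusion of Lemma A.8 holds for the network started from $X^\ell$. Steps 1 and 2 and the strong Markov property give $\mathbb P(\mathcal S\mid\mathcal F_\ell)\ge p_0/2$ for all $\ell\geq1$. By Lévy's zero–one law, $\mathbb P(\mathcal S)=1$.

Now fix $\ell$ and condition on $\mathcal F_\ell$, on the event $\bar x^\ell\ne0$. Since $\kappa>0$, the Jacobians $J^t$ started at $\bar x^\ell$ are almost surely invertible. Apply Part 2 of Lemma A.7 with $\varepsilon=t^{-4}$ and the Borel–Cantelli lemma. Almost surely, for all large $t$,

$$\|J^tv\|\ge t^{-4}\|J^t\|\,\|v\|\qquad\text{for }v\in\{\bar x^\ell,y^\ell\}.$$

This holds simultaneously for all $\ell$. On $\mathcal S$, the upper bound in (11) now gives the first statement.

**Step 4: Lower bound.** The lower bound in (11) gives the limit for $\mu$, provided that $y^\ell\ne0$ for all $\ell$. The limit for $\mathcal R$ then follows from Section 2.1.

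Fix $\ell$, and freeze the slope of $\phi$ to $\kappa$ or $1$ at every node and neuron of the first $\ell$ layers. The first coordinate of $y^\ell$ becomes a polynomial in $(X^0,W^1,\dots,W^\ell)$. When each weight matrix has the single nonzero entry $W_{11}=1$, this polynomial equals

$$\langle\psi,\Delta_\ell P\cdots\Delta_1Pf\rangle_\pi=\langle P\Delta_1\cdots P\Delta_\ell\,\psi,f\rangle_\pi .$$

Here $f$ is the first input coordinate and the $\Delta_j$ are positive diagonal matrices. Since $\lambda>0$, we have $\psi\in\operatorname{range}P$. By Step 1, this linear form in $f$ is nonzero.

So the polynomial is nonzero and vanishes only on a null set. For each $\ell$ there are finitely many choices of slopes, and the weights have a density. By Fubini's theorem, for almost every input we have $y^\ell\ne0$ for all $\ell$ almost surely. ∎

## B. Additional observations

### B.1 Some assumption on the weights is necessary

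Let $P$ be invertible and $M=n_0=N$. Take the standard basis vectors as inputs, $x_u^0=e_u$, and put $W^\ell=(P^T)^{-1}$. Then $(PX^0)_u=P^Te_u$, so $X^\ell=X^0$ for all $\ell$. This network does not oversmooth, whatever the value of $\lambda$.

### B.2 Feature-dependent aggregation

The proof of Theorem 3.2 uses only that $P$ is row-stochastic and that $\pi P=\pi$. The theorem therefore remains true if layer $\ell$ uses any $\mathcal F_{\ell-1}$-measurable matrix with these two properties. One example is doubly stochastic attention computed from the current features, with $\pi$ uniform.
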